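# Emergent Behavior Under Strong Coupling and Arbitrary Constant Delays Is a Reaction–Diffusion Field with One Dimension per Cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strongly coupled heterogeneous agents are known to follow an averaged ordinary differential equation, the blended dynamics. A recent result extends this to contractive blended dynamics with delays inversely proportional to the coupling gain. We determine what emerges when the constant delays are unrestricted, for smooth time-invariant agents on a fixed strongly connected graph. After a short transient, and on finite windows of slow time, every bounded solution samples a solution of a reaction–diffusion equation on a flat torus. The error vanishes as the gain grows, uniformly over all delays. The reaction term is the blended vector field, and the dimension of the torus is the number of independent cycles of the graph. This yields a necessary and sufficient condition for semiglobal practical convergence with a gain threshold and a slow settling time independent of the delays. A convex Lyapunov function suffices, but global asymptotic stability does not, and adding one link to the graph can destroy the property. Under an explicit spectral condition on the torus, attractors of the blended dynamics persist, including limit cycles with their frequency reduced by an explicit factor.

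## I. Introduction

A network of different agents can behave in a way that none of its members does alone, and an equation for this collective behavior makes it possible to design it. Consider $N$ agents

$$
\dot x_i(t)=f_i(x_i(t))+k\sum_{j\in\mathcal N_i}a_{ij}\big(x_j(t-d_{ij})-x_i(t)\big),\tag{1}
$$

with states $x_i\in\mathbb R^n$, coupling gain $k$, weights $a_{ij}$, and constant delays $d_{ij}\ge0$. Without delays, a large gain makes the agents practically synchronize and follow the *blended dynamics*

$$
s'=\bar f(s):=\sum_{i=1}^Np_if_i(s),\tag{2}
$$

where $p$ is the normalized left null vector of the graph Laplacian [2]–[4].

Jeong, Lee, and Shim [1] asked whether this behavior survives delays. For contractive blended dynamics, they proved that it does if the agents are slowed down or, equivalently, if the delays in (1) are $O(1/k)$. They found that (2) then runs in the slow time $\tau=t/\mu$, where

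$$
\mu:=1+kA,\qquad A:=\sum_{i,j}p_ia_{ij}d_{ij}.\tag{3}
$$

Physical delays, however, do not shrink when the gain is raised. A simulation in [1] shows synchronization failing for larger delays. Other stability assumptions and limit cycles are also left open there.

We show that for general delays the emergent dynamics is the partial differential equation

$$
\partial_\tau u=\Delta u+\bar f(u)\tag{4}
$$

on a flat torus $\mathbb T$ of dimension

$$
r:=(\text{number of directed links})-N+1 .
$$

Each agent travels through $\mathbb T$ along a straight line, and its state is approximately the local value of $u$. The number of agents is fixed throughout: the space variable comes from the messages in transit. In the regime of [1], the torus shrinks to a point and (4) reduces to (2).

For smooth time-invariant agents on a strongly connected graph, we prove the following.

1. Equation (4) describes bounded solutions on finite windows of slow time with error $O(k^{-1/2}\ln k)$. No constant depends on the delays (Theorem 1).
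2. Convergence is robust to all constant delays exactly when (4) on $\mathbb R^r$ has a boundedness property and a Liouville property (Theorem 2).
3. Every attractor of (4) on every flat $r$-torus is approximately sustained by the network for suitable gain-dependent delays (Theorem 3).
4. For every $q\ge1$, some globally asymptotically stable blended dynamics is robust to all delays precisely on the graphs with $r<q$ (Theorem 4).
5. Attractors of (2), including limit cycles, persist if the first eigenvalue of $\mathbb T$ is large enough (Theorem 5).

The analogy between long delays and spatial extension is well known [5]. Formal expansions give parabolic equations for one delay with a large feedback gain [6], for hierarchically long delays [7], and for several nearby long delays [8]. A rigorous amplitude equation is known for a scalar equation with one long delay near an instability [9]. Theorem 1 needs neither a bifurcation point nor any relation among the delays.

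Several ingredients come from earlier work. That only $r$ combinations of the delays matter is shown in [10]. Our coordinates use the modified harmonic realization of Kotani and Sunada, and our diffusion matrix is the covariance in the central limit theorem on crystal lattices; see [11]. It is also known that equal diffusion can destroy global stability [12], that fast diffusion reduces a reaction–diffusion system to its reaction [13], and that the arithmetic of cycle lengths affects mixing [14].

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_\infty$ is the supremum norm of a function, and $\mathbf e_1,\dots,\mathbf e_r$ is the standard basis of $\mathbb R^r$. We put $d:=\max d_{ij}$ and $\epsilon_k:=k^{-1/2}\ln k$. Functions on a torus are identified with periodic functions on $\mathbb R^r$. A solution of (4) is *entire* if it is defined on $\mathbb R\times\mathbb R^r$. Constants $C$ may change from line to line. Unless stated otherwise, they are independent of $k$ and of the delays.

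## II. Intuition on the Emergent Field

### A. Problem Setup

We have $a_{ij}>0$ for $j\in\mathcal N_i$, $a_{ij}=0$ otherwise, and $i\notin\mathcal N_i$. Initial histories are continuous on $[-d,0]$. The following assumptions hold throughout.

**Assumption 1.** Each $f_i:\mathbb R^n\to\mathbb R^n$ is $C^\infty$.

**Assumption 2.** The graph is strongly connected and $N\ge2$.

The graph need not be balanced. We have $p_i>0$ and $\sum_ip_i=1$. The linear system $\sum_ja_{ij}(c_i-c_j)=g_i$, $c_1=0$, has a unique solution whenever $\sum_ip_ig_i=0$.

### B. The Emergent Torus

Regard a link $(i,j)$, $j\in\mathcal N_i$, as an arrow from $i$ to $j$. Fix a spanning tree with a directed path from agent 1 to every agent, and let $\phi_i$ be the total delay along the path to $i$. Label tree links by $m_{ij}=0$, and label the remaining $r$ links by $m_{ij}=\mathbf e_1,\dots,\mathbf e_r$. There is a unique vector $\ell\in\mathbb R^r$ of *cycle delays* such that, on every link,

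$$
d_{ij}=\ell^Tm_{ij}+\phi_j-\phi_i.\tag{5}
$$

Let $v:=\sum_{i,j}p_ia_{ij}m_{ij}$. Its entries are positive, and (5) gives $A=\ell^Tv$. Choose $\chi_i\in\mathbb R^r$, with $\chi_1=0$, so that

$$
b_{ij}:=m_{ij}+\chi_j-\chi_i\quad\text{satisfies}\quad\sum_ja_{ij}b_{ij}=v\quad\text{for all }i.\tag{6}
$$

The matrix $\Sigma:=\frac12\sum_{i,j}p_ia_{ij}b_{ij}b_{ij}^T$ is positive definite. Indeed, a vector orthogonal to all $b_{ij}$ is orthogonal to all $\chi_i$ by the tree links, and is then zero by the other links. Put $P:=\Sigma^{-1/2}$. The quantities $v,\chi_i,b_{ij},P$ depend only on the weighted graph and the tree.

Define

$$
\Lambda:=k^{-1/2}P(I+kv\ell^T)\mathbb Z^r,\qquad \mathbb T:=\mathbb R^r/\Lambda.\tag{7}
$$

Its volume is $\mu k^{-r/2}\det P$, so the slowdown factor of [1] is also the factor by which delays enlarge the torus. Give agent $i$ a position and a clock:

$$
\xi_i(t):=P\Big(\sqrt k\,(t+\phi_i)v+\frac{\chi_i}{\sqrt k}\Big),\qquad
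\tau_i(t):=\frac{t+\phi_i-\ell^T\chi_i}{\mu}.\tag{8}
$$

For a family of signals $y_1,\dots,y_N$, write

$$
\mathcal Ly_i(t):=\dot y_i(t)-k\sum_ja_{ij}\big(y_j(t-d_{ij})-y_i(t)\big),
$$

so that (1) reads $\mathcal Lx_i=f_i(x_i)$.

**Lemma 1.** On every link,

$$
\xi_j(t-d_{ij})-\xi_i(t)\equiv\frac{Pb_{ij}}{\sqrt k}\pmod\Lambda,\qquad
\tau_j(t-d_{ij})-\tau_i(t)=-\frac{\ell^Tb_{ij}}\mu .\tag{9}
$$

Moreover, $\mathcal L\tau_i\equiv1$. The numbers $d/\mu$, $\|\ell\|/\mu$, $|\ell^Tb_{ij}|/\mu$, and $|\tau_i(t)-t/\mu|$ are at most $c_0/k$, where $c_0$ depends only on the weighted graph.

*Proof.* By (5), the first difference is $P(-\sqrt k\,v\ell^Tm_{ij}+(\chi_j-\chi_i)/\sqrt k)$. Adding the lattice vector $k^{-1/2}P(I+kv\ell^T)m_{ij}$ gives the first identity. The second follows directly from (5). With (6), it gives $\mathcal L\tau_i=(1+k\ell^Tv)/\mu=1$. Finally, $d$, $\|\ell\|$, and $\phi_i$ are $O(A)$, and $A/\mu\le1/k$. ∎

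Thus a link of any delay joins two nearby points of space-time. Substitute $y_i=u(\tau_i,\xi_i)$ into $\mathcal L$ and expand. The terms of order $\sqrt k$ cancel by (6), leaving

$$
\mathcal Ly_i\approx\partial_\tau u-\Delta_iu,\qquad
\Delta_i:=\frac12\sum_ja_{ij}\big((Pb_{ij})^T\nabla\big)^2.\tag{10}
$$

Since $\sum_ip_i\Delta_i=\Delta$, blending the equations $\partial_\tau u=\Delta_iu+f_i(u)$ gives (4). Section V makes this rigorous and shows that arbitrary bounded solutions take this form.

## III. Main Results

For $g:\mathbb T\to\mathbb R^n$, define its distance from the network history at time $t$ by

$$
D_t(g):=\max_i\max_{t'\in[t-d,t]}\|x_i(t')-g(\xi_i(t'))\|.
$$

**Theorem 1.** Let $B>0$ and $0<h<T$. There exist $C,k^*,\delta^*>0$ such that the following holds for all $k\ge k^*$ and all constant delays $d_{ij}\ge0$.

(a) If a solution of (1) satisfies $\|x_i\|\le B$ on $[-d,\mu T]$ for all $i$, then (4) has a solution $u$ on $[h,T]\times\mathbb T$, $C$-Lipschitz in space, such that
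$$
\|x_i(t)-u(t/\mu,\xi_i(t))\|\le C\epsilon_k,\qquad t\in[\mu h,\mu T],\quad i=1,\dots,N.
$$

(b) Let $u$ solve (4) on $[0,T]\times\mathbb T$, with $\|u\|_\infty\le B$ and $u(0,\cdot)$ $B$-Lipschitz. If $\delta:=D_0(u(0,\cdot))\le\delta^*$, then the solution of (1) exists on $[0,\mu T]$ and satisfies there
$$
D_t(u(t/\mu,\cdot))\le C(\delta+\epsilon_k).
$$

A shift of $t$ translates all $\xi_i$ by the same vector, so the theorem can be restarted at any time. It requires no stability assumption. In particular, the slowdown by $\mu$ is a general feature of (1) at high gain, as suggested in [1], provided that it is applied to the field. An agent crossing a nonconstant field may still oscillate quickly.

We now turn to the infinite time interval. Call a nonempty compact set $S\subset\mathbb R^n$ *delay-robust* if for every $R>0$ there is $B>0$ with the following property. For every $\eta>0$ there are $k^*,T>0$ such that

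$$
\|x_i(t)\|\le B\quad(t\ge0),\qquad \operatorname{dist}(x_i(t),S)\le\eta\quad(t\ge\mu T)\tag{11}
$$

for all $i$, all $k\ge k^*$, all constant delays, and all histories bounded by $R$.

**Theorem 2.** The set $S$ is delay-robust if and only if (4), posed on $\mathbb R^r$, has both of the following properties.

(i) For every $R$ there is $B$ such that all solutions with Lipschitz initial data bounded by $R$ exist for $\tau\ge0$ and are bounded by $B$.

(ii) Every bounded entire solution takes its values in $S$.

Hence delay-robustness depends only on the pair $(\bar f,r)$.

**Corollary 1.** Let $V$ be convex, $C^2$, and radially unbounded. Suppose that $S=\{V\le c\}$ is nonempty and that $\nabla V^T\bar f<0$ outside $S$. Then $S$ is delay-robust, whatever the value of $r$.

*Proof.* Convexity gives $(\partial_\tau-\Delta)V(u)\le\nabla V(u)^T\bar f(u)$, so the maximum principle yields (i). Suppose that a bounded entire solution has $\sup V(u)>c$. By parabolic compactness, a limit of its translates attains this supremum. At that point, $0\le(\partial_\tau-\Delta)V(u)<0$, a contradiction. ∎

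A time-invariant $\bar f$ that is contractive in the sense of [1] has a quadratic Lyapunov function. For such networks, a single gain threshold therefore works for all constant delays.

Without convexity, delays can create behavior that is absent from (2). By an *attractor* of (4) on a torus, we mean a compact invariant set of continuous fields that uniformly attracts one of its neighborhoods in the supremum norm.

**Theorem 3.** Let $\mathbb T_0=\mathbb R^r/\Lambda_0$ be any flat torus, and let $\mathcal P$ be an attractor of (4) on $\mathbb T_0$. There exist $\rho>0$ and, for all large $k$, delays of size $O(k^{r/2-1})$ and matrices $G_k\to I$ with $G_k\Lambda=\Lambda_0$, such that the following holds. Put $D^*(t):=\min_{g\in\mathcal P}D_t(g\circ G_k)$. For every $\eta>0$ and all sufficiently large $k$,
$$
D^*(0)\le\rho\quad\Longrightarrow\quad\limsup_{t\to\infty}D^*(t)\le\eta .
$$

The next result shows that the condition in Theorem 2 becomes strictly stronger with each additional cycle.

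**Theorem 4.** For every integer $q\ge1$, there is a smooth vector field $F_q$ on $\mathbb R^{q^2+q+1}$, with a globally asymptotically stable origin, such that every network with $\bar f=F_q$ satisfies the following.

(a) If $r<q$, then $\{0\}$ is delay-robust.

(b) If $r\ge q$, then for every sufficiently large $k$ there are delays of size $O(k^{r/2-1})$ and a nonempty open set of histories for which $\liminf_{t\to\infty}\|x_i(t)\|\ge1/2$ for all $i$.

For instance, identical agents $f_i=F_{r+1}$ on any given graph are robust to all delays. They lose this property when one link is added, whatever its position and weight.

Finally, we give conditions under which (2) is enough. Computing the dual of (7) shows that the smallest positive eigenvalue of $-\Delta$ on $\mathbb T$ is

$$
\lambda_1=4\pi^2k\min_{m\in\mathbb Z^r\setminus\{0\}}\Big\|P^{-1}\Big(m-\frac{k\,v^Tm}{\mu}\,\ell\Big)\Big\|^2.\tag{12}
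$$

**Theorem 5.** Let $S$ be a compact, invariant, asymptotically stable set for the flow $\varphi_\tau$ of (2).

(a) Suppose that $S$ is globally asymptotically stable. For all $R,\eta>0$ there are $B,T,k^*,\lambda^*$ such that (11) holds whenever $k\ge k^*$, $\lambda_1\ge\lambda^*$, and the histories are bounded by $R$.

(b) Suppose that $\|\partial\varphi_\tau/\partial s\|\le Me^{\lambda\tau}$ on $S$ for $\tau\ge0$, and let $\lambda'>\lambda\ge0$. There are $\rho,C>0$ such that for every $\eta>0$ there is $k^*$ with the following property. If $k\ge k^*$, $\lambda_1\ge\lambda'$, and all histories lie within $\rho$ of one common point of $S$, then for all $i,j$,
$$
\limsup_{t\to\infty}\operatorname{dist}(x_i(t),S)\le\eta,\qquad
\limsup_{t\to\infty}\|x_i(t)-x_j(t)\|\le C\epsilon_k .
$$

(c) If $S$ is a hyperbolic stable limit cycle of frequency $\omega$, then (b) applies with $\lambda=0$. Under its hypotheses, the unwrapped asymptotic phase $\vartheta_i(t)$ of $x_i(t)$ satisfies
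$$
\limsup_{t\to\infty}\Big|\frac{\vartheta_i(t)}t-\frac{\omega}{1+kA}\Big|\le\frac{C\epsilon_k}{1+kA}.
$$

Theorem 1 is proved in Section V, and Theorems 2–5 in Appendix II.

## IV. Examples

The following estimates show when Theorem 5 applies.

**Lemma 2.** We have $C^{-1}k\mu^{-2}\le\lambda_1\le Ck\mu^{-2/r}$. If $r\ge3$, then $\lambda_1\to\infty$ as $k\to\infty$ for Lebesgue-almost every fixed vector of delays.

In particular, $\lambda_1\to\infty$ on every graph if $d=o(k^{-1/2})$.

*One cycle.* Consider a directed ring with common weight $a$ and total delay $\ell$. Then $v=a/N$, $b_{ij}=1/N$, and $\mathbb T$ is a circle of length $\mu N\sqrt{2/(ak)}$. Theorem 5(a) preserves practical convergence for every globally stable blended dynamics when $d=o(k^{-1/2})$. Theorem 4 with $q=1$ gives a failure with $d=O(k^{-1/2})$. The exponent $-1/2$ is therefore sharp on rings.

*Two cycles.* Three agents on a path with two-way links have $r=2$. The area of $\mathbb T$ is $(A+1/k)\det P$. For fixed delays, not all zero, no gain shrinks this torus to a point.

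*Three or more cycles.* Every connected graph with at least three two-way links has $r\ge3$. For almost every fixed vector of delays, however large, Theorem 5 then applies at all sufficiently large gains. This is consistent with Theorem 4, whose delays grow with $k$ when $r\ge3$.

*A vector field that counts cycles.* The state of $F_q$ consists of $z_a\in\mathbb C$ for $1\le a\le q$, $y_{ab}\in\mathbb C$ for $a<b$, and $w\in\mathbb R$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. For a sufficiently small $\alpha\in(0,1)$, set

$$
\begin{gathered}
z_a'=(5w-1-3|z_a|^2)z_a,\qquad y_{ab}'=3z_az_b-y_{ab},\qquad w'=-w+\beta(\Phi/\alpha),\\
\Phi:=(w-1)^2+\sum_a(|z_a|^2-1)^2+\sum_{a<b}|y_{ab}-z_az_b|^2 .
\end{gathered}\tag{13}
$$

The variable $w$ is sustained only where $\Phi$ is small. Under (4), keeping $\Phi$ zero forces the phases of $z_1,\dots,z_q$ to have orthonormal gradients, which requires $q$ dimensions.

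## V. Proof of Theorem 1

### A. Useful Lemmas

The lemmas below are proved in Appendix I. The first is a comparison principle.

**Lemma 3.** Let vector signals $e_i$ and scalar signals $H_i>0$ be continuous on $[-d,t_1]$ and $C^1$ on $[0,t_1]$, with $\|e_i\|<H_i$ on $[-d,0]$. Suppose that $\|\mathcal Le_i(t)\|<\mathcal LH_i(t)$ whenever $\|e_i(t)\|=H_i(t)$. Then $\|e_i\|<H_i$ on $[-d,t_1]$.

Consequently, for every $R$ there is $h>0$ such that, for large $k$ and all delays, histories bounded by $R$ give solutions of (1) bounded by $R+1$ up to time $\mu h$.

To treat arbitrary histories, we lift the network to a delay-free system on $\{1,\dots,N\}\times\mathbb Z^r$. To a point $(\sigma,i,m)$, with $\sigma\in\mathbb R$, associate

$$
t=\sigma-\ell^Tm-\phi_i,\qquad X(\sigma,i,m):=P\Big(\sqrt k\,\sigma v+\frac{m+\chi_i}{\sqrt k}\Big).
$$

Direct substitution gives

$$
X=\xi_i(t)+k^{-1/2}P(I+kv\ell^T)m,\qquad \sigma=\tau_i(t)+\kappa^TX,\tag{14}
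$$

where $\kappa:=\sqrt kP^{-1}\ell/\mu$ has norm at most $Ck^{-1/2}$.

Let $(J_\theta,Z_\theta)$ be the continuous-time random walk that jumps from $(i,m)$ to $(j,m+m_{ij})$ at rate $a_{ij}$. Denote its generator by $\mathcal G$ and its semigroup by $\Pi_\theta=e^{\theta\mathcal G}$. This walk does not involve the delays.

**Lemma 4.** For every bounded $g$ and all $\theta\ge0$,
$$
\|\Pi_\theta g(i,m)-\Pi_\theta g(j,m')\|\le C\,\frac{1+\|m-m'\|}{\sqrt{1+\theta}}\,\|g\|_\infty .
$$

This smoothing property turns any bounded solution into a field.

**Lemma 5.** Let $B,h>0$. There are $C,k^*$ such that the following holds for $k\ge k^*$ and all delays. If a solution of (1) is bounded by $B$ on $[-d,\mu h]$, then there is a $C$-Lipschitz $g:\mathbb T\to\mathbb R^n$ with $D_{\mu h}(g)\le Ck^{-1/2}$. Its values lie in the convex hull of $\{x_i(t):1\le i\le N,\ t\in[\mu h-d,\mu h]\}$.

### B. Key Steps and Estimates

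Multiply the $f_i$ by a smooth compactly supported function equal to 1 on the ball of radius $B+1$, and let $L$ be a common Lipschitz constant. We remove this cutoff below. Steps 1–3 prove (b), and Step 4 proves (a).

**Step 1.** Extend $u$ to $[0,T+1]$ by the modified equation. Duhamel's formula on $\mathbb R^r$ shows that $u$ is Lipschitz in space and $\frac12$-Hölder in time, with constants independent of $\Lambda$. Apply interior parabolic estimates [15] on $[\frac12,1]\times\{\|\zeta\|\le1\}$ to the bounded functions

$$
(\sigma,\zeta)\mapsto\tau^{-1/2}\big[u(\tau\sigma,\xi+\sqrt\tau\,\zeta)-u(\tau,\xi)\big].
$$

This gives

$$
\|\partial_\tau^a\nabla^bu(\tau,\cdot)\|_\infty\le C\tau^{(1-2a-b)/2},\qquad 1\le 2a+b\le4.\tag{15}
$$

**Step 2.** We construct an approximate solution. Put $\theta_i:=\tau_i+K/k$, where $K\ge\max\{6,4c_0\}$ will depend only on the weighted graph. Then $\theta_i\ge K/(2k)$ for $t\ge-d$. For $t\ge0$, the increments in (9) change $\theta_i$ by at most one third of its value.

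The Taylor remainder in (10) is bounded by a constant times

$$
k^{-1/2}\big(\|\nabla^3u\|+\|\partial_\tau\nabla u\|\big)+k^{-1}\|\partial_\tau^2u\|,
$$

with suprema taken over these increments. By (15) and $k\theta_i\ge1$,

$$
\mathcal L[u(\theta_i,\xi_i)]=f_i(u)-g_i+O(k^{-1/2}/\theta_i),\qquad
g_i:=(\Delta_i-\Delta)u+f_i(u)-\bar f(u).
$$

Since $\sum_ip_ig_i=0$, we can solve $\sum_ja_{ij}(c_i-c_j)=g_i$, $c_1=0$, pointwise in $(\tau,\xi)$. By (15), the functions $c_i$, $\nabla c_i$, and $\partial_\tau c_i$ are $O(\tau^{-1/2})$, $O(\tau^{-1})$, and $O(\tau^{-3/2})$, respectively. Hence (8) and (9) give

$$
\mathcal L[k^{-1}c_i(\theta_i,\xi_i)]=g_i+O(k^{-1/2}/\theta_i),\qquad k^{-1}c_i(\theta_i,\xi_i)=O(k^{-1/2}).
$$

The error $e_i:=x_i-(u+c_i/k)(\theta_i,\xi_i)$ therefore satisfies

$$
\begin{aligned}
\|\mathcal Le_i\|&\le L\|e_i\|+C_1k^{-1/2}/\theta_i&&\text{on }[0,\mu T],\\
\|e_i\|&\le\delta+C_1k^{-1/2}&&\text{on }[-d,0].
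\end{aligned}\tag{16}
$$

**Step 3.** Let $H(\theta):=e^{2L\theta}\big(\delta+k^{-1/2}\ln(k\theta)\big)$. For $\theta\ge K/(2k)$ and $k\ge4LK$,

$$
H'\ge2LH+\frac{k^{-1/2}}\theta,\qquad |H''|\le\Big(4L+\frac1\theta\Big)H'\le\frac{3k}KH' .
$$

Thus $H'$ changes by a factor of at most $e$ over an interval of length $c_0/k$. Since $\mathcal L\theta_i=1$, Taylor's formula gives

$$
\big|\mathcal L[H(\theta_i)]-H'(\theta_i)\big|\le\frac{C_2}KH'(\theta_i),
$$

where $C_2$ depends only on the weighted graph. Fix $K\ge2C_2$ and put $H_i:=(2C_1+2)H(\theta_i)$. Then

$$
\mathcal LH_i\ge LH_i+(C_1+1)k^{-1/2}/\theta_i .
$$

Also, $H_i>\|e_i\|$ on $[-d,0]$, because $\ln(k\theta_i)\ge1$. Lemma 3 and (16) yield $\|e_i\|\le C(\delta+\epsilon_k)$ on $[-d,\mu T]$.

For $t'\in[t-d,t]$, we have $\theta_i(t')=t/\mu+O(1/k)$. The Hölder continuity of $u$ now gives the bound on $D_t$. For small $\delta$ and large $k$, this bound implies $\|x_i\|\le B+1$, so the cutoff is inactive. This proves (b).

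**Step 4.** Under the hypothesis of (a), take $g$ from Lemma 5 and solve the modified equation (4) with $u(h,\cdot)=g$. Part (b), applied to the modified vector fields, gives the required estimate. It remains to show that the cutoff is inactive for $u$.

Given $(\tau,\xi)$, put $\sigma=\tau+\kappa^T\xi$, and choose $m\in\mathbb Z^r$ with $\|X(\sigma,1,m)-\xi\|\le Ck^{-1/2}$. By (14), the associated time $t$ satisfies

$$
|t/\mu-\tau|\le C/k,\qquad \operatorname{dist}_{\mathbb T}(\xi_1(t),\xi)\le Ck^{-1/2}.
$$

Consequently, $\|u(\tau,\xi)\|\le B+C\epsilon_k$ for $\tau\in[h+C/k,T-C/k]$. Hölder continuity extends this to $[h,T]$. For large $k$ the bound is below $B+1$, which completes the proof. ∎

## VI. Conclusion

For smooth time-invariant agents on a fixed strongly connected graph, strong coupling with constant delays produces a reaction–diffusion field. The agents supply the reaction, the cycles determine the dimension, and the delays and the gain shape the domain. This description characterizes robustness to all constant delays and gives conditions for the persistence of non-contractive behavior.

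Our error bound is uniform in the delays, but it is weaker than the $O(1/k)$ bound of [1] in the regime treated there. Time-varying delays, rank-deficient coupling, and the infinite-time persistence of limit cycles when $\lambda_1\to0$ are not covered here.

## References

[1] S. Jeong, J. G. Lee, and H. Shim, "Emergent behavior is robust to communication delays at the cost of slower system evolution," arXiv:2608.09038, 2026.

[2] J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, "Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] E. Panteley and A. Loría, "Synchronization and dynamic consensus of heterogeneous networked systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] J. G. Lee and H. Shim, "A tool for analysis and synthesis of heterogeneous multi-agent systems under rank-deficient coupling," *Automatica*, vol. 117, 2020.

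[5] G. Giacomelli and A. Politi, "Relationship between delayed and spatially extended dynamical systems," *Phys. Rev. Lett.*, vol. 76, 1996.

[6] I. S. Kashchenko, "Dynamics of an equation with a large coefficient of delay control," *Dokl. Math.*, vol. 83, 2011.

[7] S. Yanchuk and G. Giacomelli, "Pattern formation in systems with multiple delayed feedbacks," *Phys. Rev. Lett.*, vol. 112, 2014.

[8] G. Giacomelli and A. Politi, "A mean field approach to multiple, long-delayed systems," arXiv:2606.12652, 2026.

[9] S. Yanchuk, L. Lücken, M. Wolfrum, and A. Mielke, "Spectrum and amplitude equations for scalar delay-differential equations with large delay," *Discrete Contin. Dyn. Syst.*, vol. 35, 2015.

[10] L. Lücken, J. P. Pade, and K. Knauer, "Classification of coupled dynamical systems with multiple delays: Finding the minimal number of delays," *SIAM J. Appl. Dyn. Syst.*, vol. 14, 2015.

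[11] S. Ishiwata, H. Kawabi, and M. Kotani, "Long time asymptotics of non-symmetric random walks on crystal lattices," *J. Funct. Anal.*, vol. 272, 2017.

[12] H. F. Weinberger, "An example of blowup produced by equal diffusions," *J. Differential Equations*, vol. 154, 1999.

[13] E. Conway, D. Hoff, and J. Smoller, "Large time behavior of solutions of systems of nonlinear reaction-diffusion equations," *SIAM J. Appl. Math.*, vol. 35, 1978.

[14] O. Angel, Y. Peres, and D. B. Wilson, "Card shuffling and Diophantine approximation," *Ann. Appl. Probab.*, vol. 18, 2008.

[15] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, *Linear and Quasilinear Equations of Parabolic Type*. American Mathematical Society, 1968.

[16] D. Y. Kleinbock and G. A. Margulis, "On effective equidistribution of expanding translates of certain orbits in the space of lattices," arXiv:math/0702433.

[17] W. Banaszczyk, "New bounds in some transference theorems in the geometry of numbers," *Math. Ann.*, vol. 296, 1993.

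## Appendix I. Proof of Lemmas

### A. Proof of Lemma 2

Write $m':=m-k(v^Tm)\ell/\mu$. Then $m=(I+k\ell v^T)m'$, so $1\le\|m\|\le C\mu\|m'\|$. This gives the lower bound. The upper bound is Minkowski's theorem for the dual lattice, whose covolume is $k^{r/2}/(\mu\det P)$.

Now fix delays for which $\ell$ is not a multiple of an integer vector, and allow constants to depend on them. Suppose that $\lambda_1$ stays bounded along a sequence $k\to\infty$. The minimizers in (12) then satisfy

$$
\operatorname{dist}(m,\mathbb R\ell)\le\|m'\|\le Ck^{-1/2},\qquad\|m\|\le Ck^{1/2}.
$$

Hence infinitely many distinct integer vectors $m$ make an angle of at most $C\|m\|^{-2}$ with the line $\mathbb R\ell$. For given $m$ and $C$, the directions with this property have measure $O(\|m\|^{-2(r-1)})$. This is summable over $\mathbb Z^r\setminus\{0\}$ when $r\ge3$.

The Borel–Cantelli lemma, applied for each integer $C$, shows that such $\ell$ form a null set. The linear map from delays to $\ell$ is onto, so the corresponding delays also form a null set. ∎

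### B. Proof of Lemma 3

Suppose that equality first occurs for agent $i$ at time $t$. Put $\nu=e_i(t)/\|e_i(t)\|$. The signals $z_j=H_j-\nu^Te_j$ are nonnegative up to time $t$, and $z_i(t)=0$. Hence $\mathcal Lz_i(t)\le0$, contradicting the hypothesis.

For the consequence, let $M=1+\max_i\max_{\|x\|\le R+1}\|f_i(x)\|$. Take $e_i=x_i$, $H_i=R+M(\tau_i+3c_0/k)$, and $h=1/(2M)$. Then $\mathcal LH_i=M$, and $R<H_i\le R+1$ on $[-d,\mu h]$ for large $k$. ∎

### C. Proof of Lemma 4

We use the classical device of extracting a Bernoulli component from each increment. Fix $l$, and let $(a,b)$ be the link labeled $\mathbf e_l$. For any $i,j$, there are two walks from $i$ to $j$ whose label sums differ by $\mathbf e_l$. Both first go to agent 1. One follows the tree to $b$, while the other follows the tree to $a$ and then uses $(a,b)$. Both then continue to $j$ by the same path.

Condition on $J_0,J_1,\dots,J_{\lfloor\theta\rfloor}$. The unit-time increments of $Z$ are then independent. Each has two atoms that differ by $\mathbf e_l$ and have mass at least $\gamma/2$, where $\gamma>0$ depends only on the weighted graph. Each increment can therefore be sampled so that, with probability $\gamma$, a fair coin chooses between these atoms.

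The number $W$ of coins used is binomial with parameters $\lfloor\theta\rfloor$ and $\gamma$. Given everything except their outcomes, $J_\theta$ is fixed, and $Z_\theta$ is a constant plus $\mathbf e_l$ times a $\mathrm{Bin}(W,\frac12)$ variable. The $\ell^1$ distance between this binomial law and its unit shift is twice its largest atom, hence at most $C(1+W)^{-1/2}$. Since $\mathbb E(1+W)^{-1}\le[\gamma(\lfloor\theta\rfloor+1)]^{-1}$, the claim holds for $j=i$ and $m'=m+\mathbf e_l$. Summation gives it for $j=i$ and all $m'$.

To compare different agents, let

$$
\Omega(\theta):=\sup_{i,j,m}\|\Pi_\theta g(i,m)-\Pi_\theta g(j,m)\|.
$$

For the walk started at $(i,0)$, the case just proved and $\mathbb E\|Z_1\|<\infty$ give

$$
\Pi_{\theta+1}g(i,m)=\mathbb E\,\Pi_\theta g(J_1,m)+O\big((1+\theta)^{-1/2}\|g\|_\infty\big).
$$

The unit-time transition matrix of $J$ has positive entries. Thus, for some $\gamma'<1$,

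$$
\Omega(\theta+1)\le\gamma'\Omega(\theta)+C(1+\theta)^{-1/2}\|g\|_\infty .
$$

Iterating from $\Omega\le2\|g\|_\infty$ on $[0,1]$ proves the lemma. ∎

### D. Proof of Lemma 5

By Lemma 3, the solution is bounded by $B+1$ up to time $\mu(h+h')$, where $h'>0$ is independent of $k$ and the delays. Choose a smooth $\zeta$, compactly supported in $(0,h+h')$ and equal to 1 near $h$. Put $\tilde x_i=\zeta(\tau_i)x_i$, extended by zero.

For large $k$, the signals $\tilde x_i$ are $C^1$, compactly supported, and equal to $x_i$ on $[\mu h-d,\mu h]$. Moreover,

$$
\mathcal L\tilde x_i=\zeta(\tau_i)f_i(x_i)+\frac{\zeta'(\tau_i)}{\mu}x_i-k\sum_ja_{ij}\big[\zeta(\tau_j(t-d_{ij}))-\zeta(\tau_i(t))\big]x_j(t-d_{ij}),
$$

which is bounded by $C$ by Lemma 1.

Define $Y(\sigma,i,m):=\tilde x_i(\sigma-\ell^Tm-\phi_i)$. By (5), it solves the delay-free equation $\partial_\sigma Y=k\mathcal GY+F$, with $\|F\|_\infty\le C$. Therefore

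$$
Y(\sigma)=\Pi_{k\theta}Y(\sigma-\theta)+\int_0^\theta\Pi_{k\theta'}F(\sigma-\theta')\,d\theta'.\tag{17}
$$

Taking $\theta=1$ and applying Lemma 4 gives

$$
\|Y(\sigma,i,m)-Y(\sigma,j,m')\|\le C\big(\|X(\sigma,i,m)-X(\sigma,j,m')\|+k^{-1/2}\big).\tag{18}
$$

Next, start the walk at $(i,m)$. By (6), the process $\theta\mapsto X(\sigma-\theta,J_{k\theta},Z_{k\theta})$ is a martingale. It has jumps of size $O(k^{-1/2})$ at rate $O(k)$, so its mean square displacement is at most $C\theta$.

Consider two points $(\sigma,i,m)$ and $(\sigma',j,m')$ with $\sigma\ge\sigma'$ and positions $X,X'$. Use (17) with $\theta=\sigma-\sigma'$, and then (18) at time $\sigma'$. If $\sigma-\sigma'\le1$, we obtain

$$
\|Y(\sigma,i,m)-Y(\sigma',j,m')\|\le C\big(\|X-X'\|+|\sigma-\sigma'|^{1/2}+k^{-1/2}\big).\tag{19}
$$

For $\sigma-\sigma'>1$, this holds because $Y$ is bounded.

Now let $t,t'\in[\mu h-d,\mu h]$. By (14), we can lift $(i,t)$ and $(j,t')$ so that $\|X-X'\|=\operatorname{dist}_{\mathbb T}(\xi_i(t),\xi_j(t'))$. The second identity in (14) gives $|\sigma-\sigma'|\le C/k+Ck^{-1/2}\|X-X'\|$. Hence (19) becomes

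$$
\|x_i(t)-x_j(t')\|\le C_3\big(\operatorname{dist}_{\mathbb T}(\xi_i(t),\xi_j(t'))+k^{-1/2}\big).
$$

Define each component of $g$ by

$$
g^l(\xi):=\min_i\min_{t\in[\mu h-d,\mu h]}\big\{x_i^l(t)+C_3\operatorname{dist}_{\mathbb T}(\xi,\xi_i(t))\big\}.
$$

It is $C_3$-Lipschitz and satisfies $0\le x_i^l(t)-g^l(\xi_i(t))\le C_3k^{-1/2}$. Projecting $g$ onto the stated convex hull increases neither its Lipschitz constant nor $D_{\mu h}(g)$. ∎

## Appendix II. Proof of Theorems 2–5

### A. Preparation

We first show that delays can produce any torus, up to a vanishing distortion.

**Lemma 6.** Let $\mathbb T_0=\mathbb R^r/\Lambda_0$ be a flat torus. For all large $k$, there are delays of size $O(k^{r/2-1})$ and matrices $G_k\to I$ such that $G_k\Lambda=\Lambda_0$. For these delays, Theorem 1(b) holds for solutions $u$ on $\mathbb T_0$, with $u(\tau,\cdot)$ replaced by $u(\tau,G_k\,\cdot)$ and $\epsilon_k$ replaced by $\epsilon_k+\|G_k-I\|$.

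*Proof.* Set the tree delays to zero, so that the remaining delays are the entries of $\ell$. We arrange that $\mu=k^{r/2}\operatorname{vol}(\mathbb T_0)/\det P$. For $r=1$, this determines $\ell>0$ and gives $\Lambda=\Lambda_0$.

For $r\ge2$, choose $Q\in SL_r(\mathbb R)$ with $Qv=\mathbf e_1$ and a positive first row. For $y\in\mathbb R^{r-1}$, put

$$
k\ell^T=(\mu-1,\ \mu y^T)\,Q .
$$

Then $1+k\ell^Tv=\mu$. If $\mu\ge2$ and $y$ lies in a sufficiently small fixed ball about zero, the entries of $\ell$ are positive and $O(\mu/k)$. Substitution into (7) gives $\Lambda=P_0E_\mu U_yQ\mathbb Z^r$, where

$$
P_0=k^{-1/2}\mu^{1/r}PQ^{-1},\qquad E_\mu=\mu^{-1/r}\begin{bmatrix}\mu&0\\0&I\end{bmatrix},\qquad U_y=\begin{bmatrix}1&y^T\\0&I\end{bmatrix}.
$$

The matrix $P_0$ is independent of $k$, and $P_0^{-1}\Lambda_0$ has covolume one.

We use the following equidistribution theorem [16, Sec. 1]. For any lattice $\Gamma$ of covolume one and $y$ uniformly distributed in a ball, the law of $E_\mu U_y\Gamma$ converges weakly, as $\mu\to\infty$, to the invariant probability measure on the space of such lattices. This measure has full support. We can thus choose $y_k$ in the ball with $E_\mu U_{y_k}Q\mathbb Z^r\to P_0^{-1}\Lambda_0$, which provides $G_k$.

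By (15), the function $u(\tau,G_k\xi)$ solves (4) on $\mathbb T$ up to a residual $O(\|G_k-I\|\tau^{-1/2})$. Duhamel's formula and Gronwall's inequality put it within $C\|G_k-I\|$ of the exact solution with the same initial data. Apply Theorem 1(b) to that solution. ∎

### B. Proof of Theorem 2

*Sufficiency.* Properties (i) and (ii) imply that solutions of (4) with Lipschitz data approach $S$ uniformly in space, and uniformly over data with a given supremum bound. Otherwise, we could translate to the origin a sequence of points, with times tending to infinity, at which the distance from $S$ exceeds a fixed positive number. Parabolic compactness would give a bounded entire solution violating (ii).

We may assume that $\eta\le1$ and $R\ge1+\max_{s\in S}\|s\|$. Lemmas 3 and 5 give $h>0$ and a $C$-Lipschitz field $g$ with $\|g\|_\infty\le R+1$ and $D_{\mu h}(g)\le Ck^{-1/2}$. Let $B_1$ be the bound in (i) for $R+1$. Choose $T>h$ so that the solutions covered by this bound stay within $\eta/2$ of $S$ from time $T-h$ on.

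For large $k$, Theorem 1(b) gives $\|x_i\|\le B_1+1$ up to time $2\mu T$, and $\operatorname{dist}(x_i,S)\le\eta$ on $[\mu T-d,2\mu T]$. The history at time $\mu T$ is again bounded by $R$. Repeating the argument proves (11).

*Necessity.* Fix $R$ and $\eta$, and take $B$ and $T$ from (11). Cut off the $f_i$ outside the ball of radius $B+1$. For large $k$, this does not change the network solutions with histories bounded by $R$.

Let $u$ solve the modified equation (4) with periodic Lipschitz data $u_0$ bounded by $R$. Fix $(\tau,\xi)$, and use the delays of Lemma 6 for a lattice of periods of $u_0$. Take the histories

$$
x_i(t)=u_0(G_k\xi_i(t)+\zeta_k),\qquad\zeta_k:=\xi-G_k\xi_1(\mu\tau).
$$

Lemma 6 gives $x_1(\mu\tau)\to u(\tau,\xi)$. Hence $\|u\|\le B$ everywhere, and $\operatorname{dist}(u,S)\le\eta$ for $\tau\ge T$.

Any Lipschitz function bounded by $R$ is a locally uniform limit of periodic Lipschitz functions bounded by $R$. Solutions of the modified equation satisfy the pointwise estimate

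$$
\|u(\tau,\cdot)-\tilde u(\tau,\cdot)\|\le e^{L\tau}e^{\tau\Delta}\|u_0-\tilde u_0\|.
$$

Both conclusions therefore extend to all such data, and the cutoff is inactive. This proves (i). A bounded entire solution is Lipschitz in space. Starting it at time $\tau-T$ shows that it is within $\eta$ of $S$ at time $\tau$. Since $\eta$ is arbitrary, (ii) follows. ∎

### C. Proof of Theorem 3

Invariance and parabolic smoothing make the elements of $\mathcal P$ uniformly Lipschitz. Choose $\rho_0>0$ so that solutions starting within $\rho_0$ of $\mathcal P$ are uniformly bounded and uniformly attracted to it.

Suppose that $D^*(0)\le\rho$. If $\rho$ is sufficiently small, independently of $\eta$, then for large $k$ Lemma 6 gives $g_1\in\mathcal P$ with $D_\mu(g_1\circ G_k)\le\rho_0$. It also bounds the solution on $[-d,\mu]$. Lemma 5 then gives a $C$-Lipschitz $g$ with $D_\mu(g)\le Ck^{-1/2}$.

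Project the difference $g-g_1\circ G_k$ pointwise onto the ball of radius $\rho_0$. This does not increase $D_\mu(g)$, and $g$ remains uniformly Lipschitz. Now $g\circ G_k^{-1}$ lies within $\rho_0$ of $\mathcal P$.

Choose $T>1$ so that solutions from this neighborhood stay within $\frac12\min\{\eta,\rho\}$ of $\mathcal P$ from time $T-1$ on. For large $k$, Lemma 6 gives $D^*\le\min\{\eta,\rho\}$ on $[\mu T,2\mu T]$. Restart at time $\mu T$ and iterate. ∎

### D. Proof of Theorem 4

**Step 1.** Consider (4) with the reaction (13). The maximum principle, applied successively to $w$, $|z_a|^2$, and $y_{ab}$, proves property (i) of Theorem 2 in every dimension. A bounded entire solution satisfies

$$
w(\tau)=\int_0^\infty e^{-\sigma}e^{\sigma\Delta}\,\beta\big(\Phi(\tau-\sigma)/\alpha\big)\,d\sigma .\tag{20}
$$

Thus $0\le w\le1$. Comparison from arbitrarily early times then gives $|z_a|^2\le4/3$ and $|y_{ab}|\le4$. These bounds, and the resulting bounds on the reaction, do not depend on $\alpha$.

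**Step 2.** We claim that for small $\alpha$, every bounded entire solution in dimension $q-1$ satisfies $\Phi\ge\alpha$ everywhere. Dimension zero means the ordinary differential equation.

Otherwise, after translations, there are solutions with $\alpha\to0$ and $\Phi(0,0)<\alpha$. By (20), $w(0,0)$ is the average of $\beta(\Phi/\alpha)$ against a fixed probability measure $\nu$ with positive density on $\{\tau<0\}$. Consequently,

$$
\nu\{\Phi\ge\alpha\}\le1-w(0,0)\le\sqrt\alpha .
$$

By Step 1 and parabolic regularity, the solutions are equicontinuous. A subsequence converges locally uniformly to a limit with $\Phi=0$ on $\{\tau<0\}$. The equations for $z_a$ and $y_{ab}$ do not contain $\alpha$, so they hold in the limit, first distributionally and then classically.

On $\{\tau<0\}$, we have $w=1$, $z_a=e^{\mathrm i\vartheta_a}$, and $y_{ab}=z_az_b$. The equations become

$$
(\partial_\tau-\Delta)z_a=z_a,\qquad(\partial_\tau-\Delta)(z_az_b)=2z_az_b .
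$$

Dividing by $z_a$ and $z_az_b$, respectively, and taking real parts gives

$$
\|\nabla\vartheta_a\|^2=1,\qquad\|\nabla\vartheta_a+\nabla\vartheta_b\|^2=2\quad(a<b).
$$

The gradients are thus $q$ orthonormal vectors in $\mathbb R^{q-1}$, a contradiction.

Fix $\alpha$ as in the claim. Then (20) gives $w\equiv0$, which forces $z_a\equiv0$ and then $y_{ab}\equiv0$. The same holds in lower dimensions, by adding dummy variables. Theorem 2 proves (a). In dimension zero, it follows that every omega-limit set is $\{0\}$. The Jacobian of $F_q$ at the origin is $-I$, so the origin is globally asymptotically stable.

**Step 3.** Let $r\ge q$ and $\mathbb T_0=\mathbb R^r/2\pi\mathbb Z^r$. Equation (4) has the $q$-dimensional torus of steady states

$$
\mathcal P=\big\{z_a=e^{\mathrm i(\mathbf e_a^T\xi+c_a)},\ y_{ab}=z_az_b,\ w=1\ :\ c\in\mathbb R^q\big\}.
$$

Near $\mathcal P$, we have $\beta\equiv1$. The linearization is therefore block triangular in the order $w,z,y$, and the blocks for $w$ and $y$ are $\Delta-1$. Write $z_a=e^{\mathrm i(\mathbf e_a^T\xi+c_a)}(1+\psi_1+\mathrm i\psi_2)$. On the Fourier mode $m\in\mathbb Z^r$, the block for $(\psi_1,\psi_2)$ is

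$$
\begin{bmatrix}-\|m\|^2-6&-2\mathrm i\,m_a\\2\mathrm i\,m_a&-\|m\|^2\end{bmatrix}.
$$

For $m\ne0$, this Hermitian matrix is negative definite, since its trace is negative and its determinant is at least $\|m\|^4+2\|m\|^2$. For $m=0$, its eigenvalues are $-6$ and $0$.

The linearization is sectorial with compact resolvent. Its zero eigenvalue has algebraic multiplicity $q$, and its kernel is the tangent space of $\mathcal P$. The linearized semigroup therefore converges exponentially to a projection onto that tangent space, uniformly over $\mathcal P$ by symmetry.

A field at distance $\delta$ from $\mathcal P$ is thus at distance at most $Ce^{-\gamma T}\delta+C_T\delta^2$ after time $T$, for some $\gamma>0$. For large $T$ and small $\delta$, the distance is halved. Hence $\mathcal P$ is an attractor.

Apply Theorem 3 with $\eta=1/2$. The histories with $D^*(0)<\rho$ form a nonempty open set, and for them the $w$-component of every agent has lower limit at least $1/2$. ∎

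### E. Proof of Theorem 5

(a) The covering radius of a lattice in $\mathbb R^r$, multiplied by the length of a shortest nonzero dual vector, is at most $r/2$ [17]. Hence $\operatorname{diam}\mathbb T\le\pi r\lambda_1^{-1/2}$.

In the sufficiency proof of Theorem 2, replace $g$ by one of its values. This adds at most $C\lambda_1^{-1/2}$ to $D_{\mu h}(g)$. The resulting solution of (4) is a solution of (2). Global asymptotic stability gives uniform boundedness and uniform attraction for such solutions, so the same iteration applies when $k$ and $\lambda_1$ are large.

(b) The points of the dual lattice are separated by at least $\sqrt{\lambda'}/(2\pi)$. By packing, the trace of $e^{\Delta}$ on $\mathbb T$ is bounded in terms of $r$ and $\lambda'$ alone. Fourier expansion then gives

$$
\|e^{\tau\Delta}\psi-\bar\psi\|_\infty\le C_0e^{-\lambda'\tau}\|\psi\|_\infty,\qquad\tau\ge1,\tag{21}
$$

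where $\bar\psi$ is the mean of $\psi$ and $C_0$ is independent of the torus.

Choose $T\ge1$ with $2MC_0e^{(\lambda-\lambda')T}\le1/8$. Take a strict Lyapunov function $V$ for $S$, and a compact sublevel neighborhood $U$ so small that $\|\partial\varphi_T/\partial s\|\le2Me^{\lambda T}$ on $U$. Then $\varphi_T(U)\subset\operatorname{int}U$. Put

$$
t_j=\mu(1+jT),\qquad s_j=x_1(t_j),\qquad E_j=D_{t_j}(s_j),
$$

where $s_j$ is viewed as a constant field.

We show inductively that $s_j\in U$, that $E_j\le E^*$ for a small constant $E^*$, and that the solution is bounded by $1+\max_U\|s\|$ up to $t_j$. For $j=0$, this follows from Theorem 1(b) with a spatially constant solution in $S$, provided that $\rho$ is small and $k$ is large.

At time $t_j$, Lemma 5 gives a $C$-Lipschitz $g$ with $\|g-s_j\|_\infty\le E_j$ and $D_{t_j}(g)\le Ck^{-1/2}$. The Laplacian commutes with spatially constant matrices. Hence, by Gronwall's inequality, the solution of (4) starting from $g$ is

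$$
u(\tau)=\varphi_\tau(s_j)+\frac{\partial\varphi_\tau}{\partial s}(s_j)\,e^{\tau\Delta}(g-s_j)+O(E_j^2),\qquad0\le\tau\le T .
$$

By (21), the range of $u(T)$ has diameter at most $E_j/4+CE_j^2$. For small $E^*$, Theorem 1(b) therefore gives

$$
E_{j+1}\le\tfrac12E_j+C\epsilon_k,\qquad
\|x_i(t)-\varphi_{(t-t_j)/\mu}(s_j)\|\le C(E_j+\epsilon_k)\tag{22}
$$

for $t\in[t_j,t_{j+1}]$. Since $\varphi_T(U)\subset\operatorname{int}U$, the induction closes for small $E^*$ and large $k$.

It follows that $\limsup_jE_j\le C\epsilon_k$, and (22) gives the synchronization bound. For all late $j$, we also have $\|s_{j+1}-\varphi_T(s_j)\|\le C\epsilon_k$. The function $V-V\circ\varphi_T$ is nonnegative on $U$ and bounded away from zero outside any neighborhood of $S$. Thus $\limsup_jV(s_j)$ tends to zero as $k\to\infty$, uniformly over the solutions considered. Together with (22), this proves the bound on the distance from $S$.

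(c) For a hyperbolic stable cycle, $\partial\varphi_\tau/\partial s$ is bounded on $S$, so we may take $\lambda=0$. The asymptotic phase is smooth near $U$ and advances at rate $\omega$ along (2). By (22), each $\vartheta_i$ advances by $\omega T+O(\epsilon_k)$ over every late interval $[t_j,t_{j+1}]$. These intervals have length $\mu T$, and summing over them proves the claim. ∎
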